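# Minimax Estimation of Shared Factor Loadings for Sparse Network-linked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized factor model for network-linked data, the network identifies the covariance of the shared factors, and hence their loadings up to rotation. We determine how many links this takes. We assume a fixed number of bounded factors drawn independently across nodes, pervasive loadings, and network factors whose covariance has eigenvalues in a known interval $[a,b]$. Suppose there are $n$ nodes, the average degree is of order $d$, and $k_1$ network-only factors may be correlated with the shared ones. Then the minimax relative error for the shared loadings is of order $\min\{1,\,n^{-1/2}+(nd^{2k_1+1})^{-1/2}\}$. Below the consistency threshold we find the risk exactly. If $1\le m\le 2k_1$ and $n^{-1/m}\ll d\ll n^{-1/(m+1)}$, the minimax relative error in operator norm converges to $\{(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)\}^{m+1}$. We also construct a uniformly valid confidence set. For vanishing degree, its worst-case radius has the optimal order at every interior factor covariance, above a degree threshold specific to that covariance.

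## 1. Introduction

Factor analysis explains the dependence among many observed variables by a few latent factors (Anderson & Rubin, 1956; Bai & Li, 2012). The variables alone determine the loadings only up to an invertible linear transformation, so the covariance of the factors has to be fixed by convention.

More can be learned when the observations are linked by a network. Zhang et al. (2022) let the same factors drive the links and the variables. Li et al. (2024) introduced a generalized factor model with $k_1$ network-only factors, $k_2$ shared factors and $k_3$ variable-only factors. They observed that the inner product in the link probabilities removes $k_2(k_2+1)/2$ of the usual identifiability conditions. Their estimator first embeds the network, and their theory requires a maximum expected degree above $(\log n)^4$. James et al. (2024) estimate joint and individual subspaces by a spectral method, with an error bound that does not vanish at bounded degree.

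The network, however, only has to supply $k_2(k_2+1)/2$ numbers. How many links does that take? One might expect any diverging number to be enough. We show that the answer is governed by the network-only factors, although these do not enter the model for the variables.

We make three contributions.

First, we find the minimax rate for the shared loadings. Under the assumptions of Section 3, uniformly consistent estimation is possible if and only if the expected number of links is of larger order than $n^{2k_1/(2k_1+1)}$. Any constant average degree gives the rate $n^{-1/2}$, even if the network has no giant component.

Second, we find the limiting minimax risk below the threshold. It is a staircase in the sparsity exponent, with $2k_1$ steps whose heights decrease geometrically, followed by a drop to zero.

Third, for vanishing degree we find the optimal order of the radius of a confidence set at each interior factor covariance. We also find the detection boundary for correlation between shared and network-only factors.

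We know of no published result on these loadings that allows correlated network-only factors at bounded or vanishing degree.

Several of our tools come from earlier work. Acyclic subgraph counts were used at bounded degree by Bickel et al. (2011), and paths between labelled nodes by Kumar et al. (2020). Dharmawan & Chin (2026) relate the low-order subgraph densities of a family of block models to a truncated moment problem. The closest method is that of Kong & Valiant (2018) for linear regression. They estimate explained variance from a sublinear sample by combining unbiased moment estimates through polynomial approximation. The duality between approximation and moment matching appears in Lepski et al. (1999) and Cai & Low (2011). The Krylov and quadrature identities are classical (Golub & Meurant, 2010), and comparing a sparse graph with a Markov field on trees follows Mossel et al. (2015). What is new is the reduction of the loading problem to a moment problem, and the proof that no other feature of the data helps in the worst case.

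## 2. The Generalized Factor Model with a Sparse Network

### 2.1. Model Setup

Node $i\in\{1,\dots,n\}$ has a degree parameter $\alpha_i$ and factors $z_i=(z_{i,1},z_{i,2},z_{i,3})$ of fixed dimensions $k_1\ge0$, $k_2\ge1$ and $k_3\ge0$. Put $z_{i,12}=(z_{i,1},z_{i,2})$, $K=k_1+k_2$ and $r=k_2+k_3$. We observe $y_i\in\mathbb R^p$ and a symmetric adjacency matrix $A$ with zero diagonal, where

$$y_i=\mu+\Lambda_2z_{i,2}+\Lambda_3z_{i,3}+\epsilon_i,\tag{1}$$

$$A_{ij}\sim\text{Bernoulli}(\rho w_{ij}),\qquad w_{ij}=\alpha_i+\alpha_j+z_{i,12}^Tz_{j,12},\qquad \rho=d/n.\tag{2}$$

The triples $(\alpha_i,z_i,\epsilon_i)$ are independent and identically distributed, and the links are independent given them. The noise is independent of $(\alpha_i,z_i)$, with mean zero and diagonal covariance $\Psi$. The factors are centred, with $\operatorname{cov}(z_{i,12},z_{i,3})=0$ and $\operatorname{cov}(z_{i,3})=I$. The matrix $M=\operatorname{cov}(z_{i,12})$ has eigenvalues in $[a,b]$, where $0<a<b$.

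This is the random-factor version of the model of Li et al. (2024), with a known sparsity scale $\rho$ made explicit. Their Corollary 1 offers three sets of identifiability conditions. The first and third leave $\operatorname{cov}(z_{i,1},z_{i,2})$ free, while the second sets it to zero. This difference will change the minimax rate.

To avoid choosing a rotation, we use the loss

$$\ell(\hat\Lambda,\Lambda_2)=\min_{O}\|\hat\Lambda O-\Lambda_2\|\,/\,\|\Lambda_2\|,$$

where $O$ ranges over orthogonal matrices and $\|\cdot\|$ is the operator norm. The loss is unchanged if $\rho$ is absorbed into the factors.

### 2.2. Identification from Paths

Let $J=(0,I_{k_2})^T\in\mathbb R^{K\times k_2}$, so that $M_2=J^TMJ$ is the covariance of the shared factors. Define

$$L_2=\Lambda_2M_2^{1/2},\qquad F=M^{1/2}JM_2^{-1/2},\qquad H_s=F^TM^sF\quad(s\ge-1).$$

Then $H_0=I$ and $H_{-1}=M_2^{-1}$, so

$$\Lambda_2=L_2H_{-1}^{1/2}.\tag{3}$$

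With $L=(L_2,\Lambda_3)$ we have $\operatorname{cov}(y_i)=LL^T+\Psi$. The numbers that the network must supply are therefore the entries of $H_{-1}$.

For $f,g\in\{1,y\}$ and $s\ge0$, define the path statistic

$$\hat T_s(f,g)=\frac{(n-s-1)!}{n!\,\rho^s}\sum_{i_0,\dots,i_s\ \text{distinct}}f_{i_0}A_{i_0i_1}\cdots A_{i_{s-1}i_s}g_{i_s}^T,$$

and let $T_s(f,g)$ be its expectation. The following combination removes $\mu$ and the degree parameters:

$$\Gamma_s=T_s(y,y)+\sum_{l=1}^{s+1}(-1)^l\sum_{0\le t_1<\dots<t_l\le s}T_{t_1}(y,1)\Big\{\prod_{j=2}^lT_{t_j-t_{j-1}}(1,1)\Big\}T_{s-t_l}(1,y).\tag{4}$$

Paths of length $s$ reveal $H_s$, and the task is to extrapolate this sequence back to $s=-1$. The number of terms needed depends on the following quantity.

**Definition 1.** Let $\mathcal V_s$ be the column space of $(J,MJ,\dots,M^sJ)$. The *depth* $\nu(M)$ is the least $s$ with $\mathcal V_{s+1}=\mathcal V_s$. Write $\mathcal V(M)=\mathcal V_{\nu(M)}$, and call $M$ *connected* if $\mathcal V(M)=\mathbb R^K$.

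The depth is at most $k_1$, with equality if $M$ is tridiagonal with nonzero subdiagonal entries. It is zero exactly when $\operatorname{cov}(z_{i,1},z_{i,2})=0$. The matrix $M$ fails to be connected exactly when, after a rotation of $z_{i,1}$, some network-only factor is uncorrelated with all the other factors.

Almost every $M$ is connected with depth $\lceil k_1/k_2\rceil$. Indeed, $\mathcal V_s=\mathbb R^K$ is impossible for smaller $s$. For $s=\lceil k_1/k_2\rceil$ it means that a polynomial in $M$ is nonzero, and it holds for the matrix with entries $1\{|j-l|=k_2\}$.

Put $X_s=(F,MF,\dots,M^sF)$, whose column space is $M^{1/2}\mathcal V_s$, and define

$$\mathcal H_s=X_s^TMX_s=(H_{j+l+1})_{j,l=0}^s,\qquad \beta_s=X_s^TF=(H_0,\dots,H_s)^T.$$

**Proposition 1.** *Suppose that $(\alpha_i,z_i)$ is bounded.*

*(1) $\Gamma_0=LL^T+\Psi$, and $\Gamma_s=L_2H_sL_2^T$ for $s\ge1$.*

*(2) If $s\ge\nu(M)$, then $X_sB=M^{-1}F$ has a solution $B$. Every solution satisfies $\mathcal H_sB=\beta_s$ and $B^T\mathcal H_sB=H_{-1}$.*

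*(3) If $s=k_1$, some solution has norm bounded in terms of $a$, $b$ and $k_1$ alone.*

Part (3) allows us to avoid any eigenvalue separation condition, although $\mathcal H_s$ may be singular or nearly so.

### 2.3. Estimation Approach

The estimator starts from the variables and never estimates a latent position. Let $\hat\Gamma_s$ be (4) with $\hat T$ in place of $T$, so that $\hat\Gamma_0$ is the sample covariance. Put

$$\delta_m=\{n\min(1,d)^m\}^{-1/2}.$$

*Step 1: Estimating the Factor Model.* Let $\hat L$ minimize the sum of squared off-diagonal entries of $\hat\Gamma_0-\hat L\hat L^T$ (Harman & Jones, 1966). The minimum is over $p\times r$ matrices whose rows have norm at most $C_1=C_0\max(1,b)^{1/2}$, with $C_0$ as in Section 3.1.

*Step 2: Estimating the Moments.* Let $\hat L^+$ be the Moore–Penrose inverse, and let $\hat V$ contain the $k_2$ leading eigenvectors of $\hat L^+\hat\Gamma_1\hat L^{+T}$. Set

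$$\hat L_2=\hat L\hat V,\qquad \hat H_0=I,\qquad \hat H_s=\hat V^T\hat L^+\hat\Gamma_s\hat L^{+T}\hat V\quad(s\ge1).$$

*Step 3: Extrapolating.* Form $\hat{\mathcal H}_s$ and $\hat\beta_s$ from these estimates, and set

$$\hat\Lambda^{(s)}=\hat L_2\Big[\hat\beta_s^T\{(\hat{\mathcal H}_s)_++\delta_{2s+1}I\}^{-1}\hat\beta_s\Big]^{1/2}.\tag{5}$$

Here $(\cdot)_+$ replaces negative eigenvalues by zero, and $[\cdot]$ truncates eigenvalues to $[0,4/a]$.

## 3. Theoretical Analysis

### 3.1. Accuracy of the Moment Estimators

Let $\Theta$ be the class of models in Section 2.1 that satisfy the following assumptions.

I. Almost surely, $|\alpha_i|\le C_0$, $\|z_i\|\le C_0$ and $w_{ij}\ge0$.

II. For every $j$, $|\mu_j|\le C_0$ and $E\epsilon_{ij}^4\le C_0$.

III. The rows of $\Lambda=(\Lambda_2,\Lambda_3)$ have norm at most $C_0$, and $\Lambda^T\Lambda\succeq(p/C_0)I$.

Throughout, $C_0$ is fixed and sufficiently large in terms of $a$, $b$ and the dimensions $k_1,k_2,k_3$. We take $0<\rho\le(2C_0+C_0^2)^{-1}$, $n\ge2k_1+2$ and $p\ge p_0$, where $p_0$ depends only on these constants. No relation between $p$ and $n$ is needed. The symbols $c$, $C$ and $\asymp$ involve positive constants that do not depend on $n$, $p$ or $d$.

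Assumption I gives $Ew_{ij}\asymp Ew_{ij}^2\ge\operatorname{tr}M^2$, so the expected number of links is of order $nd$. By Assumption III, $\ell$ has the order of the root mean squared error of the rows of $\Lambda_2$.

For a model $\theta\in\Theta$ with matrices $L_2$ and $H_s$, let

$$e_m(\theta)=1\wedge\min_O\Big\{p^{-1/2}\|\hat L_2O-L_2\|+\sum_{s=1}^m\|O^T\hat H_sO-H_s\|\Big\}.$$

**Proposition 2.** *There is a constant $C_2$ such that $E_\theta\,e_m(\theta)^2\le C_2\delta_m^2$ for all $\theta\in\Theta$ and $1\le m\le2k_1+1$.*

In particular, the standardized loadings $L_2$ can be estimated from any diverging number of links. The remaining difficulty lies in $H_{-1}$.

### 3.2. Minimax Rates for the Loadings

For $\Theta'\subseteq\Theta$, write $R(\Theta')=\inf_{\hat\Lambda}\sup_{\theta\in\Theta'}E_\theta\,\ell(\hat\Lambda,\Lambda_2)$.

**Theorem 1.** *Under Assumptions I–III, the following hold.*

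*(1) $R(\Theta)\asymp\min(1,\delta_{2k_1+1})$, and $\hat\Lambda^{(k_1)}$ attains this rate.*

*(2) On the subclass where $\operatorname{cov}(z_{i,1},z_{i,2})=0$, the minimax risk is of order $\min(1,\delta_1)$, and $\hat\Lambda^{(0)}$ attains it.*

*(3) Fix $M_0$ with eigenvalues in $(a,b)$ and depth $\nu$, and fix a sufficiently small $\varepsilon>0$. On the subclass where $\|M-M_0\|\le\varepsilon$ and $\dim\mathcal V(M)=\dim\mathcal V(M_0)$, the minimax risk is of order $\min(1,\delta_{2\nu+1})$, and $\hat\Lambda^{(\nu)}$ attains it. Here the constants may depend on $M_0$ and $\varepsilon$.*

If the shared and network-only factors are known to be uncorrelated, any diverging number of links gives consistency. Without that knowledge, the threshold is $n^{2/3}$ links for one network-only factor and $n^{4/5}$ links for two.

For connected $M_0$ the dimension constraint in (3) is automatic. Near almost every covariance matrix, therefore, the exponent $2k_1+1$ is replaced by $2\lceil k_1/k_2\rceil+1$. Additional shared factors lower the threshold, although they add parameters.

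### 3.3. Exact Risk below the Consistency Threshold

Put $q=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ and $\eta=q^{m+1}$. Let $\mathrm{Ch}_{m+1}$ be the Chebyshev polynomial of the first kind of degree $m+1$, and define $Q_m$ by

$$xQ_m(x)=1+\eta^2-2\eta\,\mathrm{Ch}_{m+1}\Big(\frac{a+b-2x}{b-a}\Big).\tag{6}$$

We have $(a+b)/(b-a)=(q+q^{-1})/2$, and $\mathrm{Ch}_{m+1}$ equals $(\eta+\eta^{-1})/2$ at this point. The right side of (6) thus vanishes at $x=0$, so $Q_m(x)=\sum_{s=0}^mq_sx^s$ is a polynomial. Define

$$\tilde\Lambda^{(m)}=\hat L_2\Big[\sum_{s=0}^mq_s\hat H_s\Big]^{1/2}.$$

**Theorem 2.** *Under Assumptions I–III, let $1\le m\le2k_1$, and suppose that $nd^m\to\infty$ and $nd^{m+1}\to0$. Then*

$$R(\Theta)\longrightarrow\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^{m+1},$$

*and the maximum risk of $\tilde\Lambda^{(m)}$ has the same limit.*

The heights of the steps depend only on $b/a$, and their number only on $k_1$. For example, $k_1=1$ and $b/a=9$ give the following.

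| Expected number of links | Minimax relative error |
|---|---|
| $1\ll nd\ll n^{1/2}$ | tends to $1/4$ |
| $n^{1/2}\ll nd\ll n^{2/3}$ | tends to $1/8$ |
| $n^{2/3}\ll nd\le n$ | of order $(nd^3)^{-1/2}$ |
| $nd\ge n$ | of order $n^{-1/2}$ |

**Remark 1.** For small $d$, the lower bounds hold even if $L$, $z_{i,3}$ and the standardized shared factors $M_2^{-1/2}z_{i,2}$ are revealed. Collecting more variables cannot replace the missing links. The models used have positive-semidefinite probability matrices, as Li et al. (2024) require.

## 4. Inference with Unknown Factor Correlations

### 4.1. Confidence Sets for the Loadings

The depth is usually unknown, so we seek a confidence set that is valid over all of $\Theta$ and adapts to it. For $0<\gamma<1/2$, put $t_\gamma=\{C_2(2k_1+1)/\gamma\}^{1/2}$ and

$$\hat{\mathcal C}=\{\Lambda_2(\theta'):\theta'\in\Theta,\ e_m(\theta')\le t_\gamma\delta_m\text{ for }1\le m\le2k_1+1\}.$$

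The radius of a set about the true loadings is $\operatorname{rad}(\mathcal C)=\sup_{\Lambda'\in\mathcal C}\ell(\Lambda',\Lambda_2)$, taken as zero for the empty set.

**Theorem 3.** *Under Assumptions I–III, $P_\theta(\Lambda_2\in\hat{\mathcal C})\ge1-\gamma$ for every $\theta\in\Theta$. Fix $M_0$ with eigenvalues in $(a,b)$, and let*

$$m_*=\begin{cases}2\nu(M_0)+1,&M_0\text{ connected},\\ 2\nu(M_0)+2,&\text{otherwise}.\end{cases}$$

*Suppose that $\delta_{m_*}\to0$.*

*(1) Uniformly over models with $M=M_0$, $\operatorname{rad}(\hat{\mathcal C})=O_p(\delta_{m_*})$.*

*(2) If also $d\to0$, there are $c>0$ and a sequence of models with $M=M_0$ for which the following holds. For large $n$, every set $\mathcal C$ with coverage at least $1-\gamma$ over $\Theta$ has $\operatorname{rad}(\mathcal C)\ge c\delta_{m_*}$ with probability at least $1-2\gamma$.*

A network-only factor that is uncorrelated with all the others thus costs exactly one extra power of $d$. The data have to rule out a small correlation before the set can shrink.

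### 4.2. Testing Correlation between $Z_1$ and $Z_2$

The restriction in Theorem 1(2) is testable. Within $\Theta$, consider

$$\mathsf H_0:\operatorname{cov}(z_{i,1},z_{i,2})=0\quad\text{versus}\quad\mathsf H_1:\|\operatorname{cov}(z_{i,1},z_{i,2})\|\ge t_n.$$

**Theorem 4.** *Under Assumptions I–III, let $k_1\ge1$, $d\to0$ and $0<t_n\le c$ for a sufficiently small constant $c$.*

*(1) If $nd^2t_n^4\to\infty$, the test that rejects when $\|\hat H_2-\hat H_1^2\|>t_n\delta_2^{1/2}$ has maximum error probabilities tending to zero.*

*(2) If $nd^2t_n^4\to0$, the maximum error probabilities of any test sum to at least $1-o(1)$.*

The restriction that makes very few links sufficient therefore cannot be checked with $o(n^{1/2})$ links.

## 5. Discussion

Short paths recover the identifying information in the network even when almost every node is isolated. The required path length is set by the correlations between shared and network-only factors.

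Our results concern random factors and are worst-case over their distribution. For a particular distribution, nonlinear functions of the shared factors may reveal the network-only factors through shorter paths. We have not derived limiting distributions, or the limiting risk when $nd^m$ tends to a positive constant. Step 1 uses a global minimizer, and the confidence set uses a conservative constant, so practical versions would need further work.

## Supplementary Material

### S1. Proofs of the Propositions

*Proof of Proposition 1.* Let $W$ be the integral operator with kernel $w$ on square-integrable functions of $(\alpha,z,\epsilon)$. Write $\langle f,g\rangle=E(fg^T)$ and $\Pi=I-1\otimes1$. Then $T_s(f,g)=\langle f,W^sg\rangle$. Expanding the $s+1$ copies of $\Pi$ shows that (4) equals $\langle y,(\Pi W)^s\Pi y\rangle$. For $s=0$ this is $\operatorname{cov}(y)$. The operator $\Pi W\Pi$ has kernel $z_{12}^Tz_{12}'$, and $\operatorname{cov}(y,z_{12})=\Lambda_2J^TM$. Hence, for $s\ge1$,

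$$\Gamma_s=\Lambda_2J^TM^{s+1}J\Lambda_2^T=L_2H_sL_2^T.$$

If $s\ge\nu(M)$, the column space of $X_s$ is invariant under $M$, and hence under $M^{-1}$. So $B$ exists, and the identities in (2) follow by substitution.

For (3), take $B=H_{-1}$ if $k_1=0$. Otherwise complete $F$ to an orthogonal matrix $(F,F_\perp)$, and put $M_\perp=F_\perp^TMF_\perp$ and $M_\times=F_\perp^TMF$. Block inversion gives

$$M^{-1}F=(F-F_\perp M_\perp^{-1}M_\times)H_{-1}.$$

The $k_1$ eigenvalues of $M_\perp$ lie in $[a,b]$. By the Cayley–Hamilton theorem, $M_\perp^{-1}$ is a polynomial in $M_\perp$ of degree at most $k_1-1$ with bounded coefficients. Moreover,

$$F_\perp M_\perp^jM_\times=\{(I-FF^T)M\}^{j+1}F,\qquad (I-FF^T)M\cdot M^lF=M^{l+1}F-FH_{l+1}.$$

By induction, $F_\perp M_\perp^jM_\times$ is $X_{j+1}$ times a bounded matrix. This proves (3). ∎

*Proof of Proposition 2.* Consider one entry of $\hat T_s(f,g)$. Terms indexed by paths with no common node are independent. Suppose two paths share $v\ge1$ nodes and $l\le s$ links. The shared links form a forest, so $v\ge l+1$. There are at most $Cn^{2s+2-v}$ such pairs. By Assumptions I–III, each has covariance at most $C\rho^{2s-l}$ in absolute value. Their contribution to the variance is at most

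$$Cn^{-v}\rho^{-l}\le C(nd^l)^{-1}\le C\delta_s^2.$$

Define

$$\Delta=\sum_{s=0}^m\big\{p^{-1}\|(\hat T_s-T_s)(y,y)\|_F+p^{-1/2}\|(\hat T_s-T_s)(y,1)\|+|(\hat T_s-T_s)(1,1)|\big\}.$$

Then $E\Delta^2\le C\delta_m^2$. Since $e_m\le1$, it suffices to show that $e_m\le C\Delta$ when $\Delta$ is below a small constant. The entries of $T_s$ are bounded, so on that event (4) gives $\|\hat\Gamma_s-\Gamma_s\|_F\le Cp\Delta$ for $0\le s\le m$.

Let $O_1$ attain $\zeta=\min_O\|\hat LO-L\|_F$. Lemma 5.4 of Tu et al. (2016) states that, for any two $p\times r$ matrices,

$$2(\sqrt2-1)\,\sigma_r(L)^2\,\zeta^2\le\|\hat L\hat L^T-LL^T\|_F^2,$$

where $\sigma_r$ is the $r$th singular value. The matrix $L$ is feasible in Step 1, so the off-diagonal part of $\hat L\hat L^T-LL^T$ has Frobenius norm at most $2\|\hat\Gamma_0-\Gamma_0\|_F$. The diagonal part has Frobenius norm at most $2C_1\zeta$. Hence $cp^{1/2}\zeta\le Cp\Delta+2C_1\zeta$, which gives $\zeta\le Cp^{1/2}\Delta$ for $p\ge p_0$.

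The singular values of $L$ are of order $p^{1/2}$, so $\|O_1^T\hat L^+-L^+\|\le Cp^{-1/2}\Delta$. By Proposition 1,

$$\|O_1^T\hat L^+\hat\Gamma_s\hat L^{+T}O_1-\operatorname{diag}(H_s,0)\|\le C\Delta\qquad(1\le s\le m).$$

Since $H_1\succeq aI$, the Davis–Kahan theorem gives an orthogonal $O$ with $\|O_1^T\hat VO-(I_{k_2},0)^T\|\le C\Delta$. Substitution into Step 2 yields $e_m\le C\Delta$. ∎

### S2. Proofs of the Upper Bounds

Write $e_m=e_m(\theta)$ for the true model. Both estimators have the form $\hat L_2[\hat G]^{1/2}$, so their loss is bounded by a constant. The event $e_m=1$ therefore contributes at most $CEe_m\le C\delta_m$ to the risk.

On the complementary event, equivariance lets us assume that $O=I$ attains the minimum in $e_m$. Eigenvalue truncation is a projection onto a convex set in Frobenius norm. Also $\|G'^{1/2}-G^{1/2}\|\le\|G'-G\|/\lambda_{\min}(G)^{1/2}$ for $G'\succeq0$ and $G\succ0$. So for every $G$ with eigenvalues in $[c,4/a]$,

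$$\|\hat L_2[\hat G]^{1/2}-L_2G^{1/2}\|\,/\,\|\Lambda_2\|\le C(e_m+\|\hat G-G\|).\tag{7}$$

*Theorem 1.* We first check that $X_sB=M^{-1}F$ has a uniformly bounded solution in each case.

In (1), with $s=k_1$, this is Proposition 1(3). In (2), with $s=0$, take $B=H_{-1}$. In (3), let $s=\nu$ and $j=\dim\mathcal V(M_0)$. For small $\varepsilon$, continuity bounds the $j$th singular value of $X_\nu$ away from zero. As $\dim\mathcal V(M)=j$, the matrix $X_\nu$ has rank exactly $j$ and $\nu(M)\le\nu$. Thus $B=X_\nu^+M^{-1}F$ is a bounded solution.

Put $e=e_{2s+1}$, $\tau=\delta_{2s+1}$, $\tilde{\mathcal H}=(\hat{\mathcal H}_s)_++\tau I$ and $S=\hat\beta_s-\tilde{\mathcal H}B$. Since $\mathcal H_s\succeq0$ and $\beta_s=\mathcal H_sB$, both $\|\tilde{\mathcal H}-\mathcal H_s\|$ and $\|S\|$ are at most $C(e+\tau)$. Now

$$\hat\beta_s^T\tilde{\mathcal H}^{-1}\hat\beta_s=B^T\tilde{\mathcal H}B+B^TS+S^TB+S^T\tilde{\mathcal H}^{-1}S.$$

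This differs from $H_{-1}=B^T\mathcal H_sB$ by at most $C(e+\tau+e^2/\tau)$. By (3), (7) and Proposition 2, the risk is at most $C\min(1,\tau)$. ∎

*Theorem 2.* Let $G=F^TQ_m(M)F=\sum_sq_sH_s$ and $S=J^TMQ_m(M)J$. By (6),

$$(1-\eta)^2\le xQ_m(x)\le(1+\eta)^2\qquad(a\le x\le b).$$

So $G$ has eigenvalues in $[c,4/a]$, and $\|S^{1/2}-I\|\le\eta$. Since $L_2GL_2^T=\Lambda_2S\Lambda_2^T$, the matrix $L_2G^{1/2}$ equals $\Lambda_2S^{1/2}$ up to rotation. Its loss is therefore at most $\eta$. By (7), the risk of $\tilde\Lambda^{(m)}$ is at most $\eta+C\delta_m$. ∎

*Theorem 3, coverage and part (1).* Coverage follows from Proposition 2, Markov's inequality and a union bound.

Let $\nu=\nu(M_0)$. If $M_0$ is not connected then $\nu\le k_1-1$, so $m_*\le2k_1+1$ in both cases. Put $\tau=e_{m_*}+t_\gamma\delta_{m_*}=O_p(\delta_{m_*})$, and work on the event that $\tau$ is below a small constant. Let $\theta'$ be any model accepted by $\hat{\mathcal C}$, and mark its matrices by primes. After multiplying $F'$ and $L_2'$ on the right by a common orthogonal matrix, the triangle inequality gives

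$$p^{-1/2}\|L_2'-L_2\|+\sum_{s=1}^{m_*}\|H_s'-H_s\|\le\tau.$$

By (3), it suffices to show that $\|H'_{-1}-H_{-1}\|\le C\tau$.

For any $B$, define $g(B)=B^T\beta_\nu+\beta_\nu^TB-B^T\mathcal H_\nu B$ and $S(B)=F-MX_\nu B$. Expanding the product shows that

$$H_{-1}-g(B)=S(B)^TM^{-1}S(B),$$

and hence

$$0\preceq H_{-1}-g(B)\preceq a^{-1}S(B)^TS(B).\tag{8}$$

The same holds with primes. Here $g(B)$ is linear in $H_0,\dots,H_{2\nu+1}$, and $S(B)^TS(B)$ is linear in $H_0,\dots,H_{2\nu+2}$. Fix $B_0$ with $S(B_0)=0$. Then $\|g'(B_0)-H_{-1}\|\le C\tau$.

If $M_0$ is not connected, then $m_*=2\nu+2$. So $\|S'(B_0)^TS'(B_0)\|\le C\tau$, and (8) gives the claim.

If $M_0$ is connected, $\mathcal H_\nu$ has rank $K$. Since $\|\mathcal H'_\nu-\mathcal H_\nu\|\le C\tau$, the $K$th singular value of $X_\nu'$ is bounded away from zero. Hence $S'(B_1)=0$ for a bounded $B_1$. Applying (8) twice gives

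$$H'_{-1}\succeq g'(B_0)\succeq H_{-1}-C\tau I,\qquad H_{-1}\succeq g(B_1)\succeq H'_{-1}-C\tau I.\qquad∎$$

*Theorem 4(1).* We have $H_2-H_1^2=M_\times^TM_\times$. With $J_\perp=(I_{k_1},0)^T$, we may take $F_\perp=M^{-1/2}J_\perp(J_\perp^TM^{-1}J_\perp)^{-1/2}$. Then

$$M_\times=(J_\perp^TM^{-1}J_\perp)^{-1/2}\operatorname{cov}(z_{i,1},z_{i,2})\,M_2^{-1/2}.\tag{9}$$

So $\|H_2-H_1^2\|$ is zero under $\mathsf H_0$ and at least $ct_n^2$ under $\mathsf H_1$. By Proposition 2, the statistic estimates this quantity with error $O_p(\delta_2)$, uniformly. The claim follows because $\delta_2\ll t_n\delta_2^{1/2}\ll t_n^2$. ∎

### S3. Models That Small Trees Cannot Distinguish

Let $N$ be a symmetric $K\times K$ matrix with eigenvalues in $[a,b]$. Put $F_0=(I_{k_2},0)^T$ and $G=(F_0^TN^{-1}F_0)^{-1}$. The matrix $N^{-1/2}F_0G^{1/2}$ has orthonormal columns, so there is an orthogonal $U$ with $UJ=N^{-1/2}F_0G^{1/2}$.

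Let $\xi_i\in\{\pm1\}^K$ and $z_{i,3}\in\{\pm1\}^{k_3}$ be independent and uniform. Call the first $k_2$ coordinates $u_i=F_0^T\xi_i$ *visible*, and the others *hidden*. Let $L=(L_2,\Lambda_3)$ consist of $p_1=\lfloor p/(2r)\rfloor$ stacked copies of $I_r$, followed by zero rows. Set

$$z_{i,12}=U^TN^{1/2}\xi_i,\quad\alpha_i=Kb,\quad\mu=0,\quad\epsilon_i\sim\mathcal N(0,I),\quad\Lambda_2=L_2(F_0^TN^{-1}F_0)^{1/2}.\tag{10}$$

This model belongs to $\Theta$. It satisfies

$$z_{i,2}=G^{1/2}u_i,\qquad(M,F)=(U^TNU,\,U^TF_0),\qquad w_{ij}=2Kb+\xi_i^TN\xi_j.$$

The variables $y_i=L_2u_i+\Lambda_3z_{i,3}+\epsilon_i$ do not involve $N$. Write $P_N$ for the law of the data.

Assign level $0$ to the visible coordinates and a positive integer level to each hidden coordinate. Call a matrix *graded* if its $(g,h)$ entry vanishes whenever $|\operatorname{lev}(g)-\operatorname{lev}(h)|>1$.

**Lemma 1.** *Let $0\le m\le2k_1$. Let $N$ and $D$ be symmetric and graded, with $\|D\|\le b$ and $D_{gh}=0$ whenever $\operatorname{lev}(g)+\operatorname{lev}(h)<m$. Let $0\le t\le1$, and suppose that $N$ and $N+tD$ have eigenvalues in $[a,b]$. Then, for $d\le c$,*

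$$\operatorname{TV}(P_N,P_{N+tD})\le Cd+Ct(nd^{m+1})^{1/2}.$$

*If changing the sign of one hidden coordinate fixes $N$ and sends $D$ to $-D$, the factor $t$ on the right can be replaced by $t^2$.*

*Proof.* It suffices to compare the laws of $(A,u_1,\dots,u_n)$.

*Step 1: Removing the absent links.* Put $\rho'=2Kb\rho$ and $d'=n\rho'$, and assume that $d'$ is small. The link probabilities are $\rho'(1+\kappa_{ij})$, where $\kappa_{ij}=\xi_i^TN\xi_j/(2Kb)\in[-1/2,1/2]$.

Take as reference measure the uniform law of $\xi$ times an independent Erdős–Rényi graph with parameter $\rho'$. The law $P$ of $(\xi,A)$ has density

$$\mathcal R\prod_{ij\in A}(1+\kappa_{ij}),\qquad\mathcal R=\prod_{i<j,\ ij\notin A}\Big(1-\frac{\rho'\kappa_{ij}}{1-\rho'}\Big).$$

Let $\bar P$ be the measure with density $1\{A\text{ is a forest}\}\prod_{ij\in A}(1+\kappa_{ij})$.

Integrating out leaves one at a time shows that this product has mean one on every forest. So under $\bar P$ the graph has the Erdős–Rényi law restricted to forests, and the total mass is at least $1-\sum_{l\ge3}d'^l$. Given the forest, distinct components are independent and each $\xi_i$ is uniform. Bounding the number of connected pairs by the number of paths gives

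$$\int\Big\|\sum_i\xi_i\Big\|^2d\bar P\le Kn\sum_{l\ge0}d'^l\le2Kn.$$

Since $N\succeq0$, we have $\sum_{i<j}\kappa_{ij}\le\|\sum_i\xi_i\|^2$. Let $|A|$ be the number of links. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we obtain

$$(1-\mathcal R)_+\le(-\log\mathcal R)_+\le2\rho'\Big(\Big\|\sum_i\xi_i\Big\|^2+|A|\Big)+d'^2.$$

The right side has $\bar P$-integral at most $Cd$. Together with the bound on the total mass, this gives $\|P-\bar P\|_1\le Cd$. The same holds for $N+tD$.

*Step 2: Small trees.* Consider a tree component with $s$ links. Under the forest measure for $N+tD$, its visible coordinates have density

$$f_t(u)=E\Big[\prod_{ij}\Big\{1+\frac{\xi_i^T(N+tD)\xi_j}{2Kb}\Big\}\,\Big|\,u\Big]$$

with respect to the uniform law, where the product is over its links.

Expand the product. A term selects some links and places coordinate labels $g,h$ at the two ends of each selected link $ij$. That link contributes $(N+tD)_{gh}\xi_{ig}\xi_{jh}/(2Kb)$. Because the matrices are graded, we may assume that the two labels on each link differ in level by at most one. The term has zero conditional expectation unless, at each node, every hidden label occurs an even number of times.

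Take a term with this parity property, and a selected link $ij$ with labels $g$ at $i$ and $h$ at $j$. If $\operatorname{lev}(g)\ge1$, another selected link carries $g$ at $i$. The label at its far end has level at least $\operatorname{lev}(g)-1$. Continuing in this way gives a path of at least $\operatorname{lev}(g)$ further links leading away from $i$. Likewise, at least $\operatorname{lev}(h)$ links lead away from $j$. In a tree these paths are disjoint, so

$$\operatorname{lev}(g)+\operatorname{lev}(h)+1\le s.$$

If $s\le m$, only entries with $D_{gh}=0$ appear. Hence $f_t=f_0$.

*Step 3: Large trees.* As a polynomial in $t$, $f_t(u)$ has coefficients with absolute sum at most $2^s$. So $|f_t-f_0|\le2^s\tau$ with $\tau=t$. Under the sign condition the polynomial is even, and we may take $\tau=t^2$. Since $f_0\ge2^{-s}$, the chi-squared divergence of $f_t$ from $f_0$ is at most $8^s\tau^2$. The Kullback–Leibler divergence obeys the same bound.

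The expected number of subtrees with $s\ge1$ links is at most

$$\binom n{s+1}(s+1)^{s-1}\rho'^s\le n(3d')^s.$$

Given the forest, the divergences add over components. By Pinsker's and Jensen's inequalities, the total variation distance between the two forest measures on $(A,u)$ is at most

$$\Big\{n\tau^2\sum_{s>m}(24d')^s\Big\}^{1/2}\le C\tau(nd^{m+1})^{1/2}.$$

Combining this with Step 1 proves the lemma. ∎

### S4. Proofs of the Lower Bounds

*Theorem 2.* Let $a=x_0<\dots<x_{m+1}=b$ be the points at which the Chebyshev polynomial in (6) equals $(-1)^j$. The divided-difference weights $\omega_j=\prod_{l\ne j}(x_j-x_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $m$. Let $\pi_0$ and $\pi_1$ be the probability measures proportional to $|\omega_j|$ on the even-indexed and odd-indexed points. Their moments agree up to order $m$. Each has at most $k_1+1$ atoms, because $m\le2k_1$.

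On the two supports, $xQ_m(x)$ equals $(1-\eta)^2$ and $(1+\eta)^2$ respectively. Since $\int Q_m\,d\pi_0=\int Q_m\,d\pi_1$,

$$(1-\eta)^2\int x^{-1}d\pi_0=(1+\eta)^2\int x^{-1}d\pi_1.\tag{11}$$

Represent multiplication by $x$ on $L^2(\pi_j)$ in the basis of orthonormal polynomials with positive leading coefficients, indexed by degree. This Jacobi matrix is tridiagonal, its eigenvalues are the atoms of $\pi_j$, and the $(0,0)$ entry of its inverse is $\int x^{-1}d\pi_j$. For $|g-h|\le1$, its $(g,h)$ entry depends only on the moments of order at most $g+h+1$. Each measure has at least $\lfloor m/2\rfloor+1$ atoms, so all such entries with $g+h<m$ are present in both matrices, and they agree.

Give coordinate $g$ level $g$. Pad both matrices to size $k_1+1$ with diagonal entries $b$. Add $k_2-1$ further visible coordinates, also with diagonal entries $b$, and list the visible coordinates first. Call the results $N_0$ and $N_1$. Lemma 1 applies with $D=N_1-N_0$ and $t=1$, so $\operatorname{TV}(P_{N_0},P_{N_1})\to0$.

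By (10), the two loading matrices have operator norms $\sigma_j=(p_1\int x^{-1}d\pi_j)^{1/2}$. By (11), $(\sigma_0-\sigma_1)/(\sigma_0+\sigma_1)=\eta$. The two losses $\ell_0,\ell_1$ of any estimate $\hat\Lambda$ satisfy

$$\sigma_0\ell_0+\sigma_1\ell_1\ge\big|\|\hat\Lambda\|-\sigma_0\big|+\big|\|\hat\Lambda\|-\sigma_1\big|\ge\sigma_0-\sigma_1.$$

Integrating against $P_{N_0}\wedge P_{N_1}$ gives $R(\Theta)\ge\eta\{1-\operatorname{TV}(P_{N_0},P_{N_1})\}$. ∎

*Two perturbations.* Fix $M_0$ with eigenvalues in $(a,b)$ and depth $\nu$. Choose an orthonormal basis of $\mathbb R^K$ as follows. Level $0$ consists of the columns of $F$. For $1\le l\le\nu$, level $l$ spans the part of the column space of $X_l$ orthogonal to that of $X_{l-1}$. Any remaining basis vectors are eigenvectors of $M_0$ and have level $\nu+1$.

The matrix $N$ of $M_0$ in this basis is graded. Taking the basis vectors as the rows of $U$ in (10) gives $M=M_0$. For $N_t=N+tD$, the matrix $U$ can be chosen continuously near $t=0$, so the resulting covariance $M_t$ tends to $M_0$.

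There is a unit vector $v$ supported on level $\nu$ with $F_0^TN^{-1}v\ne0$. For $\nu=0$ this follows from positive definiteness. For $\nu\ge1$, the columns of $N^{-1}F_0$ would otherwise be supported on levels below $\nu$. The column space of $(F_0,\dots,N^{\nu-1}F_0)$ would then be invariant under $N^{-1}$, and so under $N$, contradicting the definition of $\nu$.

Put $\psi(t)=\operatorname{tr}(F_0^TN_t^{-1}F_0)$, so that $\|\Lambda_2(t)\|_F^2=p_1\psi(t)$. The Frobenius norm is invariant under rotation, so every $\hat\Lambda$ satisfies

$$\ell\{\hat\Lambda,\Lambda_2(0)\}+\ell\{\hat\Lambda,\Lambda_2(t)\}\ge c|\psi(t)-\psi(0)|.\tag{12}$$

(A) Take $D=bvv^T$. Then $\psi'(0)=-b\|F_0^TN^{-1}v\|^2\ne0$. For small $t>0$ and $d\le c$, Lemma 1 with $m=2\nu$ gives

$$|\psi(t)-\psi(0)|\ge ct,\qquad\operatorname{TV}(P_N,P_{N_t})\le Cd+Ct/\delta_{2\nu+1}.$$

Also $N_t^lF_0=N^lF_0$ for $l\le\nu$, and the span of levels $0,\dots,\nu$ remains invariant. Hence $M_t$ has the same depth and the same $\dim\mathcal V$ as $M_0$.

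(B) If $M_0$ is not connected, let $v_*$ be a coordinate vector of level $\nu+1$, with eigenvalue $x$. Take $D=b(vv_*^T+v_*v^T)$. Eliminating this coordinate by a Schur complement gives

$$\psi(t)=\operatorname{tr}\{F_0^T(N-t^2b^2x^{-1}vv^T)^{-1}F_0\}.$$

The sign condition of Lemma 1 holds, with $m=2\nu+1$. So for small $t>0$ and $d\le c$,

$$|\psi(t)-\psi(0)|\ge ct^2,\qquad\operatorname{TV}(P_N,P_{N_t})\le Cd+Ct^2/\delta_{2\nu+2}.$$

*Theorem 1.* It suffices to prove (3). Part (1) then follows by choosing $M_0$ of depth $k_1$, and part (2) by choosing $M_0=(a+b)I/2$.

Suppose that $d\le d_0$, a small constant. Use (A) with $t=c\min(1,\delta_{2\nu+1})$. Both models lie in the subclass, and their total variation distance is at most $1/2$. Integrating (12) against the minimum of the two laws gives a maximum risk of at least $ct$.

If $d>d_0$, then $\delta_{2\nu+1}\asymp n^{-1/2}$. Keep $M=M_0$, and replace the last $\lfloor p/2\rfloor$ rows of $\Lambda_2$, which are zero, by $\lambda_j=\sigma_jn^{-1/2}(1,0,\dots,0)$ with $\sigma_j\in\{0,1\}$. Changing one $\sigma_j$ gives Kullback–Leibler divergence at most $b/2$, even if the factors are observed. Row norms are invariant under rotation, so the Cauchy–Schwarz inequality gives

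$$\ell(\hat\Lambda,\Lambda_2)\ge cp^{-1}\sum_j\big|\|\hat\lambda_j\|-\|\lambda_j\|\big|.$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now gives a maximum risk of at least $cn^{-1/2}$. ∎

*Theorem 3(2).* Use (A) with $t=c\delta_{m_*}$ if $M_0$ is connected, and (B) with $t^2=c\delta_{m_*}$ otherwise. For small $c$ and large $n$, the total variation distance is at most $\gamma$. Coverage under $P_{N_t}$ then implies $P_N\{\Lambda_2(t)\in\mathcal C\}\ge1-2\gamma$. On this event, (12) with $\hat\Lambda=\Lambda_2(t)$ shows that $\operatorname{rad}(\mathcal C)$ is at least a constant multiple of $\delta_{m_*}$. ∎

*Theorem 4(2).* Use (B) with $M_0=(a+b)I/2$, which satisfies $\mathsf H_0$ and has depth zero. The perturbed model has $\|M_\times\|=bt$. By (9), it satisfies $\mathsf H_1$ when $t=Ct_n$. The total variation distance is at most $Cd+Ct_n^2(nd^2)^{1/2}$, which tends to zero. ∎
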